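# PRODUCTION PLANNING WITH LINEAR OR CONVEX STORAGE COSTS: PSEUDOPOLYNOMIAL ALGORITHMS NEARLY LINEAR IN THE HORIZON

Claude

*Autonomous unpublished manuscript*

The single-product planning problem with integer demands, integer capacities and arbitrary production costs is classically solved in $O(RC)$ time, where $R$ is the total demand and $C$ the total capacity. Both factors grow with the horizon. It is shown that, for linear storage costs, $R$ can be replaced by the largest capacity $c$ of a single period, up to logarithmic factors: a randomized algorithm always finds an optimal plan and takes $O(cC\log^4C)$ expected time. The same bound holds for piecewise linear storage costs with a fixed number of time-invariant breakpoints. For convex storage costs and integer cost values, a deterministic algorithm takes $O(c^2C)$ time, up to logarithmic factors. For concave storage costs that are accessible only by evaluation, quadratic growth in the horizon is proved to be unavoidable.

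(INVENTORY/PRODUCTION—DETERMINISTIC MODELS; DYNAMIC PROGRAMMING; ANALYSIS OF ALGORITHMS)

## 1. Introduction

A plant faces known integer demands for one product in each of $n$ periods. Every period has its own capacity limit and its own costs of production and storage, and a cheapest plan is required. We allow the production costs to be arbitrary, so that they may reflect set-ups, batches, discounts, overtime and forbidden lot sizes in any combination.

Florian, Lenstra and Rinnooy Kan [11] proved this problem *NP*-hard, even without storage costs, and solved it by dynamic programming in $O(RC)$ time. Here $R$ and $C$ are the total demand and the total capacity. In discussing concave costs, they asked whether the structure of optimal plans could yield an efficient algorithm, but the method they derived from it had a worse bound.

Later exact methods restrict the production costs. Shaw and Wagelmans [20] need $O(qnR)$ time when these have $q$ linear pieces on average. Polynomial algorithms are known for concave or piecewise concave costs if the capacities or breakpoints are few or additively structured [10], [21], [14], [18], [16]. For arbitrary production costs, the only polynomial improvement we know of comes from the recent subquadratic algorithm for $(\min,+)$-convolution [5]. With capacities at most $c$ and polynomially bounded integer costs, it reduces $O(n^2c^2)$ to $O(n^2c^{2-\delta})$ for a small $\delta>0$. All these bounds are at least quadratic in the horizon. We show that this is not necessary, whatever the production costs, provided that the storage costs have one of the usual forms.

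In §2 we state the model and show that some assumption on storage is needed. If the storage costs are concave and can only be evaluated, then $\Omega(n^2c)$ evaluations are required.

In §3 we develop the main tool. When storage is free and unrestricted, any number of stages of the recursion can be carried out in about the time of the last one. For all-or-nothing production, such a bound follows from the grouping technique of Axiotis and Tzamos [6], which does not apply to arbitrary costs. The closest work for arbitrary costs concerns the convolution of many short sequences. Pawlewicz [19] computes ranges of entries deterministically, Zhou [23] gives a randomized algorithm for all entries, and Vaughn [22] obtains one prescribed entry for $m$ sequences in $O(mc+c^2\min\{m,c\})$ time, up to logarithmic factors. We need all entries, starting from an arbitrary long sequence of initial costs.

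In §4 we restore the inventory constraints and obtain our main result: an $O(cC\log^4C)$ expected time algorithm for linear storage costs, and for piecewise linear ones with a fixed number of time-invariant breakpoints. If each production cost is concave, or convex apart from a set-up cost, we also obtain $O(C^{3/2}\log^3C)$. The method extends to any fixed number of products.

In §5 we treat convex storage costs. Some optimal plan keeps its inventory within $2c^2$ units of that of an optimal plan for the convexified problem, however long the horizon. This gives a deterministic algorithm that is nearly linear in $n$.

Table 1 collects the results. The gain in the main result is $R/c$ up to logarithmic factors, which is of order $n$ when the average demand is a fixed fraction of $c$. There is no gain when one period can supply the whole demand, and we do not claim that the exponents of $c$ are best possible.

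**TABLE 1.** *Running Times, with Logarithmic Factors Omitted*

| storage costs | arbitrary production costs | production costs concave, or convex with set-ups |
|---|---|---|
| arbitrary (standard recursion, §2) | $RC$ | $nR$ |
| linear, or a fixed number of common linear pieces (§4) | $cC$ * | $\min\{cC,\,C^{3/2}\}$ * |
| convex (§5) | $c^2C$ † | $nc^2$ † |
| concave (§2) | $\Omega(nR)$ ‡ | $\Omega(nR)$ ‡ |

\* expected time; the plan found is always optimal

† deterministic, for integer cost values

‡ worst-case number of evaluations, on instances with convex production costs and $R=nc/3$

## 2. General Case

Period $i$ $(i=1,\dots,n)$ has an integer demand $r_i\ge0$ and an integer capacity $c_i\ge1$. Put
$$R_i=\sum_{j\le i}r_j,\qquad R=R_n,\qquad C=\sum_i c_i,\qquad c=\max_i c_i .$$
A *plan* consists of amounts $x_i\in\{0,\dots,c_i\}$ with sum $R$. Its cumulative production is $X_i=\sum_{j\le i}x_j$ and its inventory is $I_i=X_i-R_i$, so that $I_0=I_n=0$. We seek a plan that minimizes
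$$\sum_{i=1}^n\bigl(p_i(x_i)+h_i(I_i)\bigr).\tag{1}$$

The functions $p_i$ and $h_i$ take values in $\mathbb R\cup\{\infty\}$, and a plan is *feasible* if its cost is finite. Backlogging is excluded by setting $h_i(I)=\infty$ for $I<0$. A period without capacity is modeled by $c_i=1$ and $p_i(1)=\infty$. This includes the integer model of [11]. We may assume that $R\le C$ and $C\ge2$, and we note that $n\le C$. Arithmetic operations, comparisons, evaluations of cost functions and random bits take unit time. Logarithms have base 2.

A *table* is a function on the integers that is infinite outside a specified finite interval. Its *length* is the number of integers in that interval. The *convolution* of two tables is
$$(V\otimes K)(Z)=\min_T\{V(Z-T)+K(T)\}.$$
This operation is associative and commutative. If $F_i(X)$ is the least cost of periods $1,\dots,i$ subject to $X_i=X$, then
$$F_i(X)=(F_{i-1}\otimes p_i)(X)+h_i(X-R_i),\tag{2}$$
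where $F_0$ is zero at $0$ and infinite elsewhere. Evaluating (2) for $0\le X\le R$ is the $O(RC)$ algorithm of [11].

Call $p_i$ *simple* if it is finite and either concave or convex on $\{1,\dots,c_i\}$. This covers concave costs as well as convex costs with set-ups. For simple production costs, matrix searching carries out (2) in $O((nR+C)\log(c+1))$ time; see Lemma A2 in the Appendix. Without an assumption on the storage costs, this cannot be improved substantially.

**PROPOSITION 1.** *Let $n=3m$ with $m\ge2$, and let all capacities equal $c$. An algorithm that has access to the storage costs only by evaluation, and finds the optimal value with probability at least $2/3$, needs an expected number of $\Omega(n^2c)$ evaluations in the worst case. This holds without backlogging, for nondecreasing convex production costs and nondecreasing concave storage costs whose values are integers polynomially bounded in $nc$.*

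PROOF. Put $N=mc$ and $M=2m(N+1)$. The only demand is $r_n=N$.

In period $i\le m$, the $x$th unit produced costs $2m((i-1)c+x)$. The cheapest way to make $X$ units in these periods therefore costs $mX(X+1)$. In periods $m+1,\dots,2m$ each unit costs $MN+1$, and in the last $m$ periods each unit costs $M$. Storage is free except in periods $m+1,\dots,2m$, where
$$h_i(I)=I(2N+1-I)\qquad(0\le I\le N)$$
and $h_i$ is constant from $N$ on.

A plan that produces in the middle third costs more than $MN$. Among the other plans, the best one with $X_m=X$ costs
$$mX(X+1)+mX(2N+1-X)+M(N-X)=MN\qquad(0\le X\le N).$$
So the optimal value is $MN$.

The successive increments of $h_i$ are $2N,2N-2,\dots,2$. Hence $h_i$ remains concave and nondecreasing if one value $h_i(I)$, with $m<i\le2m$ and $0<I<N$, is lowered by 1. Each of these $m(N-1)$ modifications changes the optimal value to $MN-1$.

The algorithm behaves identically on the original and on a modified instance until it evaluates the modified value. On the original instance it must therefore evaluate each of these values with probability at least $1/3$. Q.E.D.

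## 3. Free Storage

Suppose that, during a number of periods, inventory is neither charged nor restricted. Then (2) convolves an initial table with a sequence of short tables. Doing so one table at a time costs $O(c)$ per entry *for every period*. We show that a polylogarithmic multiple of $c$ per entry suffices for all periods together.

**PROPOSITION 2.** *Let $f_i$ be an arbitrary table on $\{0,\dots,c_i\}$, where $1\le c_i\le c$ $(i=1,\dots,m)$, and let $N=\sum_{i=1}^m c_i$. Let $V$ be an arbitrary table of length $H$. A randomized algorithm computes all entries of*
$$V\otimes f_1\otimes\dots\otimes f_m$$
*without error in $O(c(H+N)\log^3(2N))$ expected time. Minimizing amounts for any finite entry can then be retrieved in $O(m\log(2N))$ time.*

The idea is as follows. Once ties are broken, there are at most $N+1$ optimal ways to allocate production to the $m$ periods, one for each total. In so small a family, a random half of the periods distinguishes any two members that differ in more than a logarithmic number of periods. The amount allocated to that half therefore determines the total to within $O(c\log(2N))$ units. We may solve the problem for the half first, and try only a few continuations of each solution found.

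Random splitting is familiar from knapsack algorithms, where it serves to concentrate the weight of a solution (see, e.g., [7]). Here it serves to tell solutions apart. Extending only those partial solutions that are themselves optimal is in the spirit of the witness propagation of [8] and [13].

For $S\subseteq\{1,\dots,m\}$, let $N_S=\sum_{i\in S}c_i$ and let $K_S$ be the convolution of the $f_i$ with $i\in S$. An *allocation* for $(S,T)$ is a vector $(x_i)_{i\in S}$ with $x_i\in\{0,\dots,c_i\}$ and sum $T$. Thus $K_S(T)$ is the least cost $\sum_{i\in S}f_i(x_i)$ of such an allocation. The table $K_\emptyset$ is zero at $0$ and infinite elsewhere.

The *witness* of a finite entry $(V\otimes K)(Z)$ is the largest $T$ that minimizes $V(Z-T)+K(T)$. It always refers to the second factor.

A *splitting tree* has root $\{1,\dots,m\}$. Each node $S$ with at least two elements has a first child $A$ and a second child $B$, which partition $S$; one of them may be empty. All other nodes are leaves. At an internal node we have $K_S=K_B\otimes K_A$, and we define the lists
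$$L_S(a)=\{T:\ (K_B\otimes K_A)(T)\text{ is finite and has witness }a\}.$$

Suppose that the tables and lists of $S$ and its descendants are available. The following procedure takes an arbitrary table $V$.

**EXTEND$(S,V)$.**

1. If $S$ is a leaf, compute $V\otimes K_S$ and its witnesses directly, and return them.
2. Otherwise, call EXTEND$(A,V)$ to obtain $V\otimes K_A$ and its witnesses $a(Y)$.
3. For every $Y$ at which $V\otimes K_A$ is finite, put $X=Y-a(Y)$. For every $T\in L_S(a(Y))$, propose the value $V(X)+K_S(T)$, with witness $T$, for the entry $X+T$.
4. For each entry, return the proposal of least value, breaking ties in favor of the largest $T$. Return $\infty$ if there is no proposal.

Note that there is no recursive call for the second child.

**LEMMA 1.** *For every splitting tree, EXTEND$(S,V)$ returns $V\otimes K_S$ and its witnesses.*

PROOF. We use induction on the height of $S$, the case of a leaf being clear. Every proposal for an entry $Z$ has the form $V(Z-T)+K_S(T)$. It therefore suffices to show that the true witness $T$ of a finite entry $Z$ is proposed.

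Put $X=Z-T$, let $a$ be such that $T\in L_S(a)$, and put $Y=X+a$. Then $K_S(T)=K_A(a)+K_B(T-a)$, and $(V\otimes K_A)(Y)$ is finite. Let
$$a'=a(Y),\qquad X'=Y-a',\qquad T'=a'+T-a .$$
We have $X'+T'=Z$ and
$$\begin{aligned}V(X')+K_S(T')&\le V(X')+K_A(a')+K_B(T-a)\\&\le V(X)+K_A(a)+K_B(T-a)=V(X)+K_S(T).\end{aligned}$$
The last expression is the minimum for $Z$, so equality holds throughout.

It follows that $a$ is a minimizer for $(V\otimes K_A)(Y)$, whence $a\le a'$. It also follows that $T'$ is a minimizer for $(V\otimes K_S)(Z)$, whence $T'\le T$, that is, $a'\le a$. Thus $a(Y)=a$, and Step 3 proposes $T$ for the entry $Z$. Q.E.D.

It remains to make the lists short. Put
$$\ell=\lceil4\log N\rceil+6,$$
so that $2^\ell\ge64N^4$ and $\ell\le7N$. We make two independent random choices.

First, we break ties. Draw independent numbers $\omega_i(x)$ uniformly from $\{1,\dots,2^\ell\}$. Replace each finite $f_i(x)$ by the pair $(f_i(x),\omega_i(x))$, and each finite $V(X)$ by $(V(X),0)$. Pairs are added componentwise and compared lexicographically. Lemma 1 remains valid, since this total order is preserved by addition. The first components of a convolution of the new tables form the convolution of the old ones. From now on, tables, lists and optimality refer to the pairs.

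Secondly, we grow the splitting tree by sending each element of an internal node to one of its two children with a fair coin. We stop at depth $\ell$.

**LEMMA 2.** *With probability at least $1/2$, all nodes at depth $\ell$ are leaves and every list has at most $c\ell$ members.*

PROOF. Whenever $K_S(T)$ is finite, let $x^{S,T}$ be the lexicographically first optimal allocation for $(S,T)$. It depends only on $S$, $T$ and $\omega$. We bound the probabilities of three bad events, using $m\le N$.

(a) *Some node at depth $\ell$ has two elements.* A given pair of elements stays together with probability $2^{-\ell}$. The event has probability at most $\frac12m^22^{-\ell}\le1/128$.

(b) *For some node $S$ and some $T$ with $K_S(T)$ finite, the optimal allocation is not unique.* Condition on the tree. Its nodes form a laminar family, with fewer than $2m$ distinct nonempty sets. Each set has at most $N+1$ totals. For given $S$ and $T$, regard the allocations of least original cost as subsets of the set of pairs $(i,x)$, which has $N+m\le2N$ elements. By the isolation lemma (Lemma A1), the event has probability at most
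$$2m(N+1)\cdot2N\cdot2^{-\ell}\le8N^32^{-\ell}\le1/8 .$$

(c) *For some internal node $S$ with first child $A$, two allocations $x^{S,T}$ and $x^{S,T'}$ agree on $A$ but differ in at least $\ell$ coordinates.* Condition on $\omega$ and on the tree down to a depth $j<\ell$. There are at most $m/2$ internal nodes at that depth. For each of them the allocations $x^{S,T}$ are now fixed, and they form at most $N^2$ pairs. The first child avoids a given set of at least $\ell$ coordinates with probability at most $2^{-\ell}$. Summing over $j$, we find that the event has probability at most $\frac12\ell mN^22^{-\ell}\le7/128$.

With probability greater than $1/2$, none of these events occurs. In that case, consider a list $L_S(a)$. For each $T$ in it, the combination of $x^{A,a}$ and $x^{B,T-a}$ is optimal for $(S,T)$. Since (b) does not occur, this combination is $x^{S,T}$.

Hence all allocations $x^{S,T}$ with $T\in L_S(a)$ agree on $A$. Since (c) does not occur, any two of them differ in fewer than $\ell$ coordinates. Their totals differ by at most $c(\ell-1)$, and so $|L_S(a)|\le c(\ell-1)+1\le c\ell$. Q.E.D.

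PROOF OF PROPOSITION 2. Suppose that the tree has depth at most $\ell$ and that the lists at and below a node $S$ have at most $c\ell$ members. A call of EXTEND at $S$, on a table of length $H'$, visits a single chain of at most $\ell+1$ nodes. It spends $O(c\ell(H'+N_S))$ time at each of them, and hence
$$O\bigl(c\ell^2(H'+N_S)\bigr)\tag{3}$$
in total.

We compute the tables and lists from the leaves upward. At an internal node $S$, the call EXTEND$(A,K_B)$ uses only data from below $S$. It returns $K_S$ together with the witnesses that define the lists $L_S(a)$. By (3), it takes $O(c\ell^2N_S)$ time. The nodes at any one depth are disjoint, so the entire construction takes $O(c\ell^3N)$ time.

If a node at depth $\ell$ is not a leaf, or as soon as a list has more than $c\ell$ members, we start again with new random choices. By Lemma 2, the expected number of attempts is at most 2.

Finally, one call of EXTEND at the root, on the table $V$, gives the required convolution within the time (3). The witness of an entry is the total amount produced. Following the stored witnesses down the tree divides it among the periods in $O(m\ell)$ time. Q.E.D.

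## 4. Piecewise Linear Storage Costs

We say that the storage costs have *$k$ common pieces* if the integers are partitioned into intervals $Q_1,\dots,Q_k$, the same for all periods, such that on each $Q_j$ every $h_i$ is either identically infinite or of the form
$$h_i(I)=u_{ij}+v_{ij}I .$$
The intervals and coefficients are part of the input. No convexity, continuity or monotonicity is assumed.

Linear storage costs without backlogging have $k=2$, and so do linear storage and backlogging costs. A constant warehouse limit or a fixed charge for carrying stock adds one piece each.

**PROPOSITION 3.** *For arbitrary production costs and storage costs with $k$ common pieces, a randomized algorithm finds an optimal plan, or determines that no feasible plan exists, in $O(kcC\log^4C)$ expected time. Its answer is always correct.*

The algorithm moves inventory levels that are far from every breakpoint through a whole block of periods at once, and subdivides the block only for the other levels. This separation of interior and boundary is known from fast Fourier methods for linear recurrences on grids [3]. Proposition 2 takes the place of the Fourier transform.

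PROOF. Let $P$ consist of $0$ and the finite left endpoints of the $Q_j$, so that $|P|\le k$. Let $\operatorname{dist}(I)$ be the distance from $I$ to $P$. A function $V$ of the inventory level has *radius* $\rho$ if it is infinite wherever $\operatorname{dist}(I)>\rho$. It can then be stored in at most $k$ arrays of total length $O(k(\rho+1))$.

For a block of periods $J=\{s+1,\dots,t\}$, put $w_J=\sum_{i\in J}(c_i+r_i)$ and
$$(\Phi_JV)(I)=\min\Bigl\{V(I_s)+\sum_{i\in J}\bigl(p_i(x_i)+h_i(I_i)\bigr)\Bigr\}.$$
The minimum is taken over all $I_s$ and all amounts $x_i$ such that $I_i=I_{i-1}+x_i-r_i$ $(i\in J)$ and $I_t=I$. The operator $\Phi_J$ has three evident properties.

(a) It commutes with pointwise minima.

(b) If $J$ consists of $J_1$ followed by $J_2$, then $\Phi_JV=\Phi_{J_2}(\Phi_{J_1}V)$.

(c) Throughout $J$ the inventory stays within $w_J$ of $I_s$. Hence, if $V$ has radius $\rho$, then $\Phi_JV$ has radius $\rho+w_J$.

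The optimal value is $(\Phi_{\{1,\dots,n\}}F_0)(0)$, and $F_0$ has radius $0$.

We compute $\Phi_JV$, for $V$ of radius $\rho$, as follows. If $J$ is a single period, we use the definition, which takes $O(kc(\rho+w_J))$ time. Otherwise we write $V=\min\{V^{\rm near},V^{\rm far}\}$. Here $V^{\rm near}$ retains the values at levels with $\operatorname{dist}(I)\le w_J$, $V^{\rm far}$ retains the other values, and both are infinite elsewhere. By (a), the two parts can be handled separately.

For $V^{\rm near}$ we split $J$ into two blocks whose numbers of periods differ by at most one, and use (b) recursively. By (c), both recursive calls receive functions of radius $2w_J$.

The finite values of $V^{\rm far}$ lie in the set $\{I:w_J<\operatorname{dist}(I)\le\rho\}$. This set is a union of at most $2k$ intervals of length at most $\rho$. By (a), we may handle each interval separately. Such an interval lies in one piece $Q_j$, and by (c) the inventory cannot leave $Q_j$ during $J$.

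If some $h_i$ with $i\in J$ is infinite on $Q_j$, the interval contributes nothing. Otherwise, put
$$\bar v_i=\sum_{e=i}^{t}v_{ej},\qquad \gamma=\sum_{i\in J}(u_{ij}-\bar v_ir_i).$$
Substitution of the inventory equations gives
$$V(I_s)+\sum_{i\in J}\bigl(p_i(x_i)+h_i(I_i)\bigr)=\gamma+\bigl(V(I_s)+\bar v_{s+1}I_s\bigr)+\sum_{i\in J}\bigl(p_i(x_i)+\bar v_ix_i\bigr).\tag{4}$$
The only remaining constraint linking the variables is $I_s+\sum_{i\in J}x_i=I_t+\sum_{i\in J}r_i$. Minimizing (4) for all $I_t$ is therefore a convolution as in Proposition 2, with $H\le\rho$ and $N\le\min\{w_J,C\}$.

Apart from its recursive calls, the computation of $\Phi_JV$ thus takes expected time
$$O\bigl(kc(\rho+w_J)\log^3C\bigr),$$
which includes forming the pointwise minimum of the results. For either child of a block $J$, this bound is $O(kcw_J\log^3C)$. Each block of the recursion is processed once. The blocks at one depth are disjoint, so their values $w_J$ sum to at most $C+R\le2C$. There are $O(\log C)$ depths, and the time bound follows.

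To recover a plan, we record for each entry the part in which its minimum was attained. We then trace back through the two recursive calls or through the witnesses of Proposition 2, as the case may be. Q.E.D.

For simple production costs, a few periods of very large capacity do no harm, and we obtain a subquadratic bound in terms of $C$ alone. In particular, this applies to the standard capacitated lot-size problem, with set-up costs and linear production and storage costs.

**PROPOSITION 4.** *For simple production costs and storage costs with $k$ common pieces, the problem can be solved without error in $O(kC^{3/2}\log^3C)$ expected time.*

PROOF. Put $\theta=\lceil\sqrt C/\log C\rceil$, and call period $i$ *large* if $c_i>\theta$. In every convolution of the preceding algorithm, including those for single periods, we treat the large periods one at a time by Lemma A2. This is possible because the linear terms in (4) preserve simplicity. The other periods are treated as before, with $\theta$ in place of $c$, in $O(k\theta C\log^4C)$ expected time altogether.

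There are at most $C/\theta$ large periods. Each takes part in $O(k\log C)$ convolutions with tables of length $O(C)$. They require $O(kC^2\theta^{-1}\log^2C)$ time in total. Both terms are within the stated bound. Q.E.D.

The saving of a factor $n$ persists for several products that share a facility. Let there be $d$ products, so that demands and inventories are vectors and $x_i\in\{0,\dots,c\}^d$. An arbitrary function $p_i$ of this vector can express joint set-ups and shared capacities. For fixed $d$, recursion (2) takes $O(n^{d+1}c^{2d})$ time.

**PROPOSITION 5.** *Let $d$ and $k$ be fixed. Suppose that the storage costs are additive over the $d$ products and have $k$ common pieces for each product. For arbitrary joint production costs, the problem can be solved without error in $O(n^dc^{2d}\log^{d+3}(2nc))$ expected time.*

PROOF. In §3, let tables be defined on boxes in $\mathbb Z^d$, and let the witness be the lexicographically largest minimizer. The proof of Lemma 1 is unchanged, because this order is invariant under translation.

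With $N=mc$, there are at most $(N+1)^d$ totals and $m(c+1)^d$ pairs $(i,x)$. Both numbers are polynomial in $N$, so a suitable $\ell=O(\log(2N))$ makes the three events of Lemma 2 have total probability below $1/2$. The totals in one list then differ by at most $c(\ell-1)$ in each coordinate, and the list has at most $(c\ell)^d$ members. For an initial box with sides $H_1,\dots,H_d$, the proof of Proposition 2 gives expected time
$$O\Bigl((c\ell)^d\ell^2\prod_{e=1}^d(H_e+N)\Bigr).$$

In the proof of Proposition 3, put $w_J=\sum_{i\in J}(c+\|r_i\|_1)$, and let $W$ be this quantity for the whole horizon. We have $W\le(d+1)nc$ unless the instance is trivially infeasible. All reachable inventories lie in $[-W,W]^d$. Let $\operatorname{dist}(I)$ be the least distance of any coordinate of $I$ to the set $P$ of the corresponding product.

Within this cube, a function of radius $\rho$ has $O((\rho+1)W^{d-1})$ entries. The set $\{I:w_J<\operatorname{dist}(I)\le\rho\}$ is a union of $O(1)$ boxes, each with one side at most $\rho$. Starting from such a box, no coordinate changes its piece during $J$, so (4) applies with one linear term per product.

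Each child of $J$ thus takes $O((c\ell)^d\ell^2w_JW^{d-1})$ expected time apart from its own recursive calls, where $\ell=O(\log(2nc))$. Summation over the blocks gives the result. Q.E.D.

## 5. Convex Storage Costs

Now suppose that each $h_i$ is *convex*: it is finite on a given interval of integers and has nondecreasing increments there. We may take that interval to lie in $[-C,C]$. This allows, for example, quadratic costs and inventory bounds that vary over time. The production costs remain arbitrary.

Let $\bar p_i$ be the lower convex envelope of $p_i$. The *relaxation* is the problem obtained by replacing each $p_i$ by $\bar p_i$, still with integer amounts. We first show that it locates an optimal plan to within a distance that does not depend on $n$. The proof applies the usual zero-sum exchange of proximity theory (cf. [9]) to one stretch of the horizon at a time.

**PROPOSITION 6.** *Let the storage costs be convex, and let $y$ be an optimal plan for the relaxation, with cumulative production $Y_i$. If the original problem is feasible, then it has an optimal plan with*
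$$|X_i-Y_i|<2c^2\qquad(i=1,\dots,n).$$

PROOF. The relaxation is a convex cost network flow problem. By the optimality conditions for such problems [4, Chapters 9 and 14], there are prices $\lambda_1,\dots,\lambda_n$ such that $y_i$ minimizes $\bar p_i(x)-\lambda_ix$ and, for $i<n$, the level $Y_i-R_i$ minimizes
$$\tilde h_i(I)=h_i(I)+(\lambda_i-\lambda_{i+1})I .$$
Put $\tilde p_i(x)=p_i(x)-\lambda_ix$. Since $x_i=I_i-I_{i-1}+r_i$, the objective (1) differs by a constant from
$$\sum_{i=1}^n\tilde p_i(x_i)+\sum_{i=1}^{n-1}\tilde h_i(I_i).\tag{5}$$
The amount $y_i$ minimizes the convex envelope of $\tilde p_i$. Hence $\tilde p_i$ itself has minimizers $y_i^-$ and $y_i^+$ with $y_i^-\le y_i\le y_i^+$.

Among the optimal plans, choose one that minimizes $\sum_i|D_i|$, where $D_i=X_i-Y_i$. We have $D_0=D_n=0$ and $|D_i-D_{i-1}|\le c$. Suppose that $D_t\ge2c^2$. Let $s<t$ and $u>t$ be the nearest indices at which $D$ is less than $c^2$.

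At least $c$ of the periods $s+1,\dots,t$ have $x_i>y_i$, and for these $x_i-y_i^-\in\{1,\dots,c\}$. Likewise, at least $c$ of the periods $t+1,\dots,u$ have $x_i<y_i$, and for these $y_i^+-x_i\in\{1,\dots,c\}$. By Lemma A3 there are nonempty sets $A$ and $B$ of periods of the first and second kind such that
$$\sum_{i\in A}(x_i-y_i^-)=\sum_{i\in B}(y_i^+-x_i)=\sigma,\qquad 0<\sigma\le c^2 .$$

Replace $x_i$ by $y_i^-$ on $A$ and by $y_i^+$ on $B$. The result is again a plan, and no term $\tilde p_i(x_i)$ increases. For $s<i<u$, the value $D_i\ge c^2$ falls by an amount between $0$ and $\sigma$, and $D_t$ falls by exactly $\sigma$. The other $D_i$ do not change.

Thus every inventory level that changes moves toward a minimizer of the convex function $\tilde h_i$ without passing it. The cost (5) does not increase, whereas $\sum_i|D_i|$ decreases. This is a contradiction. The case $D_t\le-2c^2$ is symmetric, with earlier amounts raised and later amounts lowered. Q.E.D.

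The order $c^2$ cannot be improved. For $c\ge2$, take $c-1$ periods that can produce only $0$ or $c-1$ units at unit price 1, followed by $c-1$ periods that can produce only $0$ or $c$ units at no cost. Let storage be free, and let the only demand be $(c-1)^2$ in the last period. The relaxation uses only the later periods. Since $c$ and $c-1$ are coprime, the only feasible plan uses only the earlier ones.

To apply Proposition 6, we must solve the relaxation without tabulating the $h_i$. We do so by propagating a trial price through the periods, an idea also used by Lu and Hochbaum [15].

**LEMMA 3.** *Let the storage costs be convex, and let all finite values of the $p_i$ and $h_i$ be integers of absolute value at most $U$, where $U\ge1$. Then the relaxation can be solved in $O(C+n\log^3C\log(CU))$ time.*

PROOF. The envelopes $\bar p_i$ are found in $O(C)$ time. Feasibility is decided by propagating the interval of attainable values of $X_i$, so assume that the relaxation is feasible.

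For a convex table $F$ that is finite exactly on $[a,b]$, define the slope $\partial F(X)=F(X)-F(X-1)$ for $a<X\le b$. Put $\partial F(X)=-\infty$ for $X\le a$ and $\partial F(X)=\infty$ for $X>b$. Let $\mu_F(\lambda)$ be the largest minimizer of $F(X)-\lambda X$. Then $\partial F(X)\le\lambda$ if and only if $X\le\mu_F(\lambda)$.

The convolution of two convex tables $F$ and $G$ is convex, its finite slopes are obtained by merging theirs, and $\mu_{F\otimes G}=\mu_F+\mu_G$. Consequently,
$$\partial(F\otimes G)(X)\le\lambda\iff\partial F\bigl(X-\mu_G(\lambda)\bigr)\le\lambda .\tag{6}$$
If $F+G$ is finite somewhere, then also
$$\partial(F+G)(X)=\partial F(X)+\partial G(X),\tag{7}$$
and the two terms are never opposite infinities.

Let $\bar F_t$ be given by (2) for the relaxation. Let $\bar G_t(X)$ be the least relaxed cost of the periods after $t$, given $X_t=X$. Both tables arise from a one-point table by adding storage costs and convolving with envelopes $\bar p_i$, which are reflected in the case of $\bar G_t$.

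By (7) and (6), the question whether $\partial\bar F_t(X)\le\lambda$ is either settled by an infinite slope of $h_t$ or reduced to one question of the same kind about $\bar F_{t-1}$. The reduction needs a binary search among the slopes of $\bar p_t$. So the question is answered in $O(n\log C)$ time, and the same holds for $\bar G_t$.

Every finite slope of $\bar F_t$ or $\bar G_t$ is, up to sign, a slope of one envelope plus at most $n$ integer storage slopes. It is therefore a fraction with denominator at most $c$ and absolute value at most $2(n+1)U$. With $O(\log(CU))$ questions, we can recognize an infinite slope or determine a finite one to within $1/(8c^2)$. This decides whether
$$\partial\bar F_t(X)+\partial\bar G_t(X)\le0,$$
because a positive sum is at least $1/c^2$.

The largest $X$ that satisfies this inequality minimizes $\bar F_t+\bar G_t$. Binary search finds it in $O(n\log^2C\log(CU))$ time. We do this for the middle period $t$, fix $Y_t=X$, and solve the two resulting independent problems in the same way. The recursion has depth $O(\log C)$. Q.E.D.

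**PROPOSITION 7.** *For arbitrary production costs and convex storage costs, with integer values as in Lemma 3, the problem can be solved deterministically in*
$$O\bigl(c^2C+n\log^3C\log(CU)\bigr)$$
*time. For simple production costs, the term $c^2C$ can be replaced by $nc^2\log(c+1)$.*

PROOF. Solve the relaxation by Lemma 3. If it is infeasible, so is the original problem. Otherwise, carry out (2) only for the levels $X$ with $|X-Y_i|<2c^2$. By Proposition 6, this retains an optimal plan whenever a feasible plan exists. Period $i$ takes $O(c^2c_i)$ time by direct evaluation, or $O(c^2\log(c+1))$ time by Lemma A2 if $p_i$ is simple. Q.E.D.

Restricting a dynamic program to a corridor around a trial trajectory is an old heuristic in reservoir operation [12]. For the present problem, Proposition 6 supplies a center and a width for which a single pass is exact.

## 6. Summary

For bounded capacities, whether the running time must grow quadratically with the horizon depends on the storage costs. If they are linear, convex, or piecewise linear with a fixed number of common pieces, then nearly linear time suffices for arbitrary production costs. If they are concave and given by evaluation, quadratic time is necessary.

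The dependence on $c$ is not settled. A prohibitive linear storage cost after every third period splits the problem into $n/3$ unrelated problems, on which direct evaluation already takes order $nc^2$ time. Proposition 3 solves every instance with linear storage costs within polylogarithmic factors of that time. We do not know whether it can be combined with subquadratic convolution [5] to give $O(nc^{2-\delta})$ time up to such factors, or whether its bound extends to all convex storage costs.

## Appendix. Three Standard Tools

The first tool is the isolation lemma of Mulmuley, Vazirani and Vazirani [17].

**LEMMA A1.** *Let $\mathcal F$ be a nonempty family of subsets of a set with $e$ elements. If the elements receive independent weights, uniform on $\{1,\dots,M\}$, then $\mathcal F$ has a unique member of least weight with probability at least $1-e/M$.*

The second rests on matrix searching, whose use in lot sizing goes back to Aggarwal and Park [2]. A matrix $(m_{ij})$ is *Monge* if $m_{ij}+m_{i'j'}\le m_{ij'}+m_{i'j}$ whenever $i<i'$ and $j<j'$. If its entries can be evaluated in unit time, its row minima can be found in time linear in the number of rows plus columns [1].

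**LEMMA A2.** *If $V$ is a table of length $H$ and $f$ is simple on $\{0,\dots,c\}$, then $V\otimes f$ and a minimizer for each finite entry can be computed in $O((H+c)\log(c+1))$ time.*

PROOF. The term with $f(0)$ is treated directly. The other terms form the matrix $V(X)+f(Z-X)$ on the band $1\le Z-X\le c$. Partition this band into maximal aligned squares whose sides are powers of two.

A square of side $s$ lies within distance $O(s)$ of an edge of the band. Hence $O(H/s+1)$ of them meet the $H$ columns of $V$, and the sides of all relevant squares sum to $O((H+c)\log(c+1))$.

In each square, delete the columns with $V(X)=\infty$. What remains is Monge if $f$ is convex on $\{1,\dots,c\}$, and is Monge after reversal of the columns if $f$ is concave there. Apply [1] to each square. Q.E.D.

The third is a well-known application of the pigeonhole principle.

**LEMMA A3.** *Any two sequences of $c$ numbers from $\{1,\dots,c\}$ have nonempty subsequences with equal sums. This common sum is at most $c^2$.*

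PROOF. Let $A_0,\dots,A_c$ and $B_0,\dots,B_c$ be the partial sums, and assume that $A_c\le B_c$. For each $i$, let $j(i)$ be the least index with $B_{j(i)}\ge A_i$. The $c+1$ differences $B_{j(i)}-A_i$ lie in $\{0,\dots,c-1\}$, so two of them coincide, say for $i<i'$. Then $B_{j(i')}-B_{j(i)}=A_{i'}-A_i$, and this number lies between $1$ and $c^2$. Q.E.D.
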